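\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Minimax Rates for Optimal Transport Regression with\\ H\"older Error Maps and Several Independent Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In optimal transport regression between distributions on an interval, the minimax rate is $N^{-1/3}$ when each of the $N$ covariates is a point mass, however smooth the error maps are. We show that a second atom changes the exponent, and determine by how much. Suppose that each covariate is the empirical measure of $m\ge2$ independent draws from a known atomless law, that the regression map is any monotone map of the interval into itself, and that the error maps are uniformly H\"older of order $s>0$. With $\alpha=\min(s,1)$, the minimax squared $L^2$ risk is of order $N^{-1}+m^{-1}N^{-(2+\alpha)/(3+\alpha)}$, uniformly in $N$ and $m$. For fixed $m\ge2$ the rate in norm thus improves to $N^{-3/8}$ under Lipschitz errors, and further smoothness does not help. One estimator attains all these rates without knowing $s$. The Fr\'echet least squares estimator does not attain them for any fixed $m\ge2$.
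\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

Regression models whose covariates and responses are probability measures can be built by passing to tangent spaces of the Wasserstein space \cite{CLM}, or by letting a monotone map act directly on the covariate. Ghodrati and Panaretos \cite{GP1} took the second route, and proved that least squares converges at rate $N^{-1/3}$. In \cite{GP2} they obtained a matching lower bound by taking every covariate to be a point mass. The errors in that construction are random translations, which suggests that no regularity of the errors can lead to a better rate. This note shows that regularity does help as soon as the covariates have two independent atoms, and finds the exact extent of the improvement.

We first recall the model. One observes independent pairs $(\mu_i,\nu_i)$ with
\begin{equation}\label{model}
\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,N.
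\end{equation}
Here $\mu_i$ is a random probability measure on $[0,1]$, the unknown $T_0$ lies in the set $\mathcal T$ of non-decreasing maps $[0,1]\to[0,1]$, and the errors $T_{\epsilon_i}$ are random non-decreasing maps whose mean is the identity. Accuracy is measured in $L^2(Q)$, where $Q=\E\mu_i$. The Fr\'echet least squares estimator of \cite{GP1} is
\begin{equation}\label{lse}
\tilde T_N\in\arg\min_{T\in\mathcal T}\sum_{i=1}^N d_{\mathcal W}^2(T\#\mu_i,\nu_i),
\end{equation}
where $d_{\mathcal W}$ is the quadratic Wasserstein distance. The rate $N^{-1/3}$ refers to the norm, and corresponds to a squared risk of $N^{-2/3}$.\footnote{The theorem in \cite{GP2} is printed with a squared norm, but its proof concerns the norm itself.}

We let $\mu_i$ have $m$ independent atoms, so that $m=1$ is the design of \cite{GP2}. For $m\ge2$ and errors that are H\"older of order $s$, we prove that the minimax squared risk is of order
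\begin{equation}\label{rate}
r_{N,m}(\alpha):=\frac1N+\frac1m\,N^{-\frac{2+\alpha}{3+\alpha}},\qquad \alpha=\min(s,1).
\end{equation}
For fixed $m\ge2$, the exponent in norm rises from $1/3$ to $3/8$ as $s$ goes from $0$ to $1$, and then stops. The barrier at $3/8$ is already present for one known error law, carried by cubic polynomials. Under Lipschitz errors, the parametric rate is attainable exactly when $m\gtrsim N^{1/4}$, whereas least squares requires $m\gtrsim N^{1/2}$.

The exponent $3/8$ has a simple explanation. Let $m=2$, and let $T_0$ climb in $K$ steps of height about $1/K$ and width $h$. About $Nh$ atoms fall in a given step. Taken singly, they cannot resolve its height unless $Nh\gtrsim K^2$. Two atoms of the same covariate in neighbouring steps are far more informative, because they undergo almost the same error, but there are only about $Nh^2$ such pairs. Both sources of information run out at $h=N^{-1/2}$ and $K=N^{1/4}$, where the squared error is $Kh\cdot K^{-2}=N^{-3/4}$. The difficult maps are therefore steep: they do all their climbing on an interval of length $N^{-1/4}$.

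The closest result is that of \cite{GP2}. An $N^{-1/3}$ term also appears in the recent upper bounds of \cite{CLBL} for several distributional predictors. Our design makes \eqref{model} a problem of mean estimation from sparsely observed curves. For curves of smoothness $r$ observed with measurement error, Cai and Yuan \cite{CY} found the squared risk $N^{-1}+(Nm)^{-2r/(2r+1)}$, whose second term is the risk for $Nm$ independent observations. See \cite{PS} for recent results of this kind and \cite{CGFZ} for monotone means. Similarly, in kernel regression for clustered data, accounting for correlation affects the constant rather than the exponent \cite{LC,Wang}. In \eqref{model} there is no measurement error, the mean need not be continuous, and the errors act by composition. The idea that nearby design points carry extra information is known from interval censoring, where two inspection times improve the pointwise rate from $N^{-1/3}$ to $(N\log N)^{-1/3}$ \cite{Birge,GK}. To our knowledge, the rates \eqref{rate} are new. Our proofs draw on Assouad's method \cite{Tsy}, wavelet thresholding \cite{DJ}, tree-structured selection of coefficients \cite{Autin}, and hold-out selection \cite{Weg}.

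\section{Regularity Conditions}

We work under the following assumptions.

\begin{assumption}\label{design}
The covariates are $\mu_i=m^{-1}\sum_{l=1}^m\delta_{X_{il}}$, where the $X_{il}$ are i.i.d.\ with a known atomless law $Q$ on $[0,1]$. The regression map $T_0$ belongs to $\mathcal T$.
\end{assumption}

\begin{assumption}\label{noise}
The maps $T_{\epsilon_i}:[0,1]\to\mathbb R$ are i.i.d., non-decreasing and independent of the covariates, and $\E T_\epsilon(y)=y$ for every $y\in[0,1]$.
\end{assumption}

For $s>0$ and $k=\lceil s\rceil-1$, let $\norm{W}_{C^s}$ be the sum of $\norm{W}_\infty,\dots,\norm{W^{(k)}}_\infty$ and the H\"older constant of order $s-k$ of $W^{(k)}$. Thus $s=1$ is the Lipschitz case.

\begin{assumption}\label{holder}
For some $s,L>0$, we have $\E T_\epsilon(0)^2\le L^2$, and $\norm{T_\epsilon-T_\epsilon(0)-\id}_{C^s}\le L$ almost surely.
\end{assumption}

Write $\mathcal E(s,L)$ for the set of error laws that satisfy the last two assumptions. For every $s$, it contains the Gaussian translations of \cite{GP2} with variance at most $L^2$. As in \cite{GP2}, the measures are observed completely.

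The upper bound needs less than Assumption \ref{holder}. With $\alpha=\min(s,1)$, that assumption gives $0\le T_\epsilon(v)-T_\epsilon(u)\le(1+L)(v-u)^\alpha$ for $u\le v$. Since this increment has mean $v-u$, we obtain
\begin{equation}\label{moment}
\E T_\epsilon(u)^2\le D,\qquad \E\{T_\epsilon(v)-T_\epsilon(u)\}^2\le D(v-u)^{1+\alpha},\qquad 0\le u\le v\le1,
\end{equation}
with $D=(1+2L)^2$. Only \eqref{moment} will be used for the upper bound.

We make two reductions. First, let $F_Q$ be the distribution function of $Q$. Replacing $X_{il}$ by $F_Q(X_{il})$ and $T$ by $T\circ F_Q^{-1}$ preserves the responses, the parameter set and the loss. In the proofs we may therefore take $Q$ to be uniform, and we write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Second, put
$$S_i=T_{\epsilon_i}\circ T_0,\qquad Y_{il}=S_i(X_{il}).$$
Because $S_i$ is non-decreasing, it matches the sorted atoms of $\mu_i$ with the sorted atoms of $\nu_i$, counted with multiplicity. Observing $(\mu_i,\nu_i)$ is thus the same as observing the pairs $(X_{il},Y_{il})$, $l\le m$, up to their order.

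\section{Minimax Rate}

Define
$$R_{N,m}(s,L):=\inf_{\hat T_N}\ \sup_{T_0\in\mathcal T}\ \sup_{\mathcal E(s,L)}\E\norm{\hat T_N-T_0}^2_{L^2(Q)},$$
where the infimum is over all estimators based on $\{(\mu_i,\nu_i)\}_{i=1}^N$.

\begin{theorem}\label{lower}
Let $s,L>0$ and $\alpha=\min(s,1)$. In Model \eqref{model} under Assumption \ref{design}, there is $c=c(s,L)>0$ such that
$$R_{N,m}(s,L)\ge c\,r_{N,m}(\alpha)\qquad\text{for all }N\ge1,\ m\ge2.$$
The bound holds even if the estimator is told the error law. For $s\ge1$, it holds under a single error law that does not depend on $N$ or $m$, and whose maps are increasing cubic polynomials from $[0,1]$ onto itself.
\end{theorem}

\begin{theorem}\label{upper}
For all $N\ge1$ and $m\ge2$ there is an estimator $\hat T_N$ with values in $\mathcal T$, depending only on the data and $Q$, with the following property. If Assumptions \ref{design} and \ref{noise} hold, and \eqref{moment} holds for some $\alpha\in[0,1]$ and $D<\infty$, then
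$$\E\norm{\hat T_N-T_0}^2_{L^2(Q)}\le C(D)\,r_{N,m}(\alpha).$$
\end{theorem}

Together, the two theorems give the minimax rate.

\begin{corollary}
Under Assumptions \ref{design}--\ref{holder}, $R_{N,m}(s,L)\asymp r_{N,m}(\alpha)$ uniformly in $N\ge1$ and $m\ge2$, where $\alpha=\min(s,1)$. In particular, the minimax rate in norm is $N^{-3/8}$ for all fixed $m\ge2$ and $s\ge1$. The rate $N^{-1/2}$ is attainable if and only if $m\gtrsim N^{1/(3+\alpha)}$.
\end{corollary}

Least squares does not achieve this improvement, even under the errors used in \cite{GP2}.

\begin{proposition}\label{lsebound}
Under Assumption \ref{design}, let $T_0=F_Q$ and $T_{\epsilon_i}(y)=y+L\zeta_i$, where the $\zeta_i$ are standard Gaussian, independent of each other and of the covariates. If $N\ge64$ and $1\le m\le\sqrt N$, every measurable solution of \eqref{lse} satisfies
$$\E\norm{\tilde T_N-T_0}^2_{L^2(Q)}\ge c(L)\,(Nm)^{-2/3}.$$
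\end{proposition}

\begin{proof}[Proof of Theorem \ref{lower}]
We apply Assouad's method, as stated in the Appendix, to a family of steep staircases. Constants depend only on $s$ and $L$. The variables $Z_1,Z_2,Z_{r,q}$ below are independent, with density $\cos^2(\pi z/2)$ on $[-1,1]$. We write $H^2$ for the squared Hellinger distance.

\medskip\noindent\emph{Step 1: cubic errors, and the term $1/N$.}
Let
\begin{equation}\label{cubic}
T_\epsilon(y)=y+a\,y(1-y)(Z_1+Z_2y),\qquad 0<a\le1/4.
\end{equation}
This map fixes $0$ and $1$, has derivative at least $1-2a$, and has mean $y$. We fix $a=a(L)$ so small that its law belongs to $\mathcal E(s,L)$ for every $s$.

Let $u,u+\eta,v\in[1/8,7/8]$ with $u\ne v$ and $\eta>0$. With $Z=(Z_1,Z_2)^\top$, we have
$$\begin{pmatrix}T_\epsilon(u)\\T_\epsilon(v)\end{pmatrix}=\begin{pmatrix}u\\v\end{pmatrix}+A_{u,v}Z,\qquad
A_{u,v}=a\begin{pmatrix}u(1-u)&u^2(1-u)\\ v(1-v)&v^2(1-v)\end{pmatrix}.$$
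The determinant is $a^2u(1-u)v(1-v)(v-u)$, so $\norm{A_{u,v}^{-1}}\le C/|u-v|$. The bijection $p\mapsto A_{u,v}^{-1}\{p-(u,v)^\top\}$ sends $(T_\epsilon(u),T_\epsilon(v))^\top$ to $Z$, and sends $(T_\epsilon(u+\eta),T_\epsilon(v))^\top$ to
$$Z+A_{u,v}^{-1}(A_{u+\eta,v}-A_{u,v})Z+A_{u,v}^{-1}(\eta,0)^\top.$$
Lemma \ref{affine} therefore gives
\begin{equation}\label{two}
H^2\big((T_\epsilon(u),T_\epsilon(v)),(T_\epsilon(u+\eta),T_\epsilon(v))\big)\le \frac{C\eta^2}{(u-v)^2}.
\end{equation}
If $u\ge1/4$, we may take $v=1/8$ and discard the second coordinate, which yields
\begin{equation}\label{single}
H^2\big(T_\epsilon(u),T_\epsilon(u+\eta)\big)\le C\eta^2.
\end{equation}
Now compare the constant maps $T_0\equiv1/2$ and $T_0\equiv1/2+c_0N^{-1/2}$. Under either one, all $m$ responses of an observation coincide. By \eqref{single}, the two laws of one observation satisfy $H^2\le1/N$ when $c_0$ is small. Lemma \ref{assouad}, with a single interval, gives the lower bound $c/N$.

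It remains to obtain the second term of \eqref{rate}. We may assume that $N$ exceeds any given constant, since otherwise that term is at most a constant multiple of $1/N$.

\medskip\noindent\emph{Step 2: the staircases.}
Let $K\ge16$ be the power of two with $N^{1/(3+\alpha)}\le K<2N^{1/(3+\alpha)}$. Set
$$t=K^{-1-\alpha},\qquad h=t/m,\qquad \eta=1/(2K),\qquad \mathcal K=\{K/4,\dots,3K/4-1\},$$
and $I_k=[kh,(k+1)h)$. For $\omega\in\{0,1\}^{\mathcal K}$, define $T_\omega\in\mathcal T$ by
$$T_\omega(x)=\begin{cases}0,&x<Kh/4,\\ y_k:=k/K+\omega_k\eta,&x\in I_k,\ k\in\mathcal K,\\ 1,&x\ge3Kh/4.\end{cases}$$
All the $y_k$ lie in $[1/4,3/4]$. Let $P_\omega$ be the law of one observation when $T_0=T_\omega$. We shall exhibit an error law in $\mathcal E(s,L)$, the same for all $\omega$, such that
\begin{equation}\label{goal}
H^2(P_\omega,P_{\omega'})\le CK^{-3-\alpha}\le C/N
\end{equation}
whenever $\omega$ and $\omega'$ differ in exactly one coordinate $k$. Lemma \ref{assouad} then bounds the risk below by a multiple of $Kh\eta^2=K^{-2-\alpha}/(4m)$, as required.

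Let $O$ be the random set of $l\in\mathcal K$ for which $I_l$ contains an atom of the covariate. Our error maps will fix $0$ and $1$. Given the atoms, the observation is then determined by $(T_\epsilon(y_l))_{l\in O}$, and its conditional laws under $\omega$ and $\omega'$ agree unless $k\in O$. Distinct intervals require distinct atoms, so a union bound gives
\begin{equation}\label{occupied}
\Prob(l_1,\dots,l_p\in O)\le(mh)^p=t^p\qquad\text{for distinct }l_1,\dots,l_p.
\end{equation}

\medskip\noindent\emph{Step 3: the case $s\ge1$.}
Use the errors \eqref{cubic} and condition on the atoms. If $O=\{k\}$, apply \eqref{single}. If $O=\{k,l\}$, apply \eqref{two}, noting that $|k/K-y_l|\ge|k-l|\eta$. If $O$ contains $k$ and at least two other indices, use $H^2\le2$. By \eqref{occupied},
$$H^2(P_\omega,P_{\omega'})\le Ct\eta^2+Ct^2\sum_{l\ne k}\frac1{(k-l)^2}+2K^2t^3\le CK^{-4},$$
because $t=K^{-2}$. This is \eqref{goal}.

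\medskip\noindent\emph{Step 4: an error law for $s<1$.}
We compose two random maps. The inner one fluctuates at every scale, so that the other responses do not determine its value at $y_k$. The outer one is a shifted Cantor function, which is usually flat near that value and then hides the perturbation altogether.

Let $\rho=2^{-1/s}<1/2$. Form a Cantor set in $[0,1]$ by repeatedly keeping the two end subintervals of relative length $\rho$, and give each of the $2^j$ intervals of generation $j$ the mass $2^{-j}=\rho^{js}$. Let $G_1$ be the resulting distribution function, extended to $\mathbb R$ by $G_1(z+1)=G_1(z)+1$. Let $U$ be uniform on $[0,1]$ and independent of everything else.

Consider an interval $J$ with $\rho^{j+1}<|J|\le\rho^j$. It meets at most three of the generation-$j$ intervals and their integer translates, so $G_1$ increases by at most $6|J|^s$ on $J$. Also, $J+U$ meets one of them with probability at most $2^j\cdot2\rho^j\le C|J|^{1-s}$.

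Now put $G(z)=bG_1(z/b)$, where $1/b$ is an integer to be chosen depending only on $s$ and $L$. The function $\Gamma=G-\id$ has period $1$, and its H\"older constant of order $s$ is at most $7b^{1-s}$. Moreover, for every interval $J$,
\begin{equation}\label{flat}
\Prob(G\text{ is not constant on }J+U)\le C|J|^{1-s}.
\end{equation}

For the inner map, let $\mathcal R=\{1,2,4,\dots,K/4\}$. Put $a_r=a_*r^{-s/4}$ for $r<K/4$ and $a_{K/4}=a_*$, where $0<a_*\le1$. With $\Lambda(z)=(1-|z|)_+$, define
$$V(z)=\frac1K\sum_{r\in\mathcal R}a_rr\sum_{q=1}^{K/r-1}Z_{r,q}\,\Lambda(z/r-q),\qquad 0\le z\le K.$$
Let $\phi:[0,1]\to[0,K]$ equal $l$ on $[l/K,l/K+\eta]$ for $l=0,\dots,K-1$, satisfy $\phi(1)=K$, and be linear in between. Set $W=V\circ\phi$. Then $W$ is centred, $W(0)=W(1)=0$, and $W(y_l)=V(l)$ for every $\omega$. Its Lipschitz constant is at most $4\sum_ra_r\le C(s)a_*$.

The error map is
$$T_\epsilon(y)=G\big(y+W(y)+U\big)-G(U)=y+W(y)+\Gamma\big(y+W(y)+U\big)-\Gamma(U).$$
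It fixes $0$ and $1$. Its mean is $y$, because the two $\Gamma$ terms have the same mean by periodicity. If $C(s)a_*\le1$, it is non-decreasing and
$$\norm{T_\epsilon-\id}_{C^s}\le2\{C(s)a_*+14b^{1-s}\}.$$
We choose $a_*$ and $b$, depending only on $s$ and $L$, so that its law lies in $\mathcal E(s,L)$.

\medskip\noindent\emph{Step 5: the Hellinger distance for $s<1$.}
Condition on the atoms and suppose that $k\in O$. Let $r$ be the largest element of $\mathcal R$ such that either $r=1$ or $O$ contains no $l$ with $0<|l-k|<2r$. Choose an integer $q$ with $|k-qr|\le r/2$. Then $1\le q\le K/r-1$ and $\Lambda(k/r-q)\ge1/2$, while $\Lambda(l/r-q)=0$ for all $l\in O\setminus\{k\}$. For $r=1$, the last assertion holds because $q=k$.

Condition further on $U$ and on all the coefficients of $V$ except $Z_{r,q}$. The responses outside $I_k$ are now constants, the same under $\omega$ and $\omega'$. The response in $I_k$ is
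$$G(\xi+U+\beta Z_{r,q}+\omega_k\eta)-G(U),\qquad \frac{a_rr}{2K}\le\beta\le\frac rK,$$
where $\xi$ and $\beta$ depend on none of $U$, $Z_{r,q}$ and $\omega$.

If $G$ is constant on $[\xi-\beta,\xi+\beta+\eta]+U$, an interval of length at most $3r/K$, the two conditional laws coincide. Otherwise Lemma \ref{affine} bounds their squared Hellinger distance by $C\eta^2/\beta^2\le C(a_rr)^{-2}$. We average over $U$ using \eqref{flat}, and then over the other coefficients. Given the atoms alone, the squared distance is thus at most
$$C(r/K)^{1-s}(a_rr)^{-2}\le\begin{cases}CK^{-2},&r=K/4,\\ CK^{s-1}r^{-1-s/2},&r<K/4.\end{cases}$$
The event $k\in O$ has probability at most $t$. If $r<K/4$, maximality of $r$ means that $O$ also contains some $l$ with $0<|l-k|<4r$. By \eqref{occupied}, this joint event has probability at most $8rt^2$. Since $t=K^{-1-s}$,
$$H^2(P_\omega,P_{\omega'})\le CtK^{-2}+Ct^2K^{s-1}\sum_{r\in\mathcal R}r^{-s/2}\le CK^{-3-s}.$$
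This proves \eqref{goal} and the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We estimate the Haar coefficients of $T_0$, using single atoms where $T_0$ increases quickly and pairs of atoms where it increases slowly. Constants depend only on $D$. The claim is trivial for $N<4$. Otherwise, form four disjoint groups of $n=\lfloor N/4\rfloor$ observations.

\medskip\noindent\emph{Step 1: two unbiased estimators.}
Let $\mathcal D_j$ be the set of dyadic subintervals of $[0,1)$ of length $h_j=2^{-j}$. For $I=[u,v)$ with left and right halves $I_0,I_1$, put
$$\psi_I=\one_{I_1}-\one_{I_0},\qquad d_I=\langle T_0,\psi_I\rangle/|I|,\qquad J_I=T_0(v)-T_0(u).$$
Then $T_0=\int T_0+\sum_Id_I\psi_I$ is an orthogonal expansion, $\norm{\psi_I}^2=|I|$, $0\le d_I\le J_I$, and $\sum_{I\in\mathcal D_j}J_I\le1$. Write
$$t_j=\min(1,mh_j),\qquad \sigma_j^2=1/(Nt_j).$$

Given a group and $g\in L^2$, let $\hat A(g)=(nm)^{-1}\sum_{i,l}g(X_{il})Y_{il}$. Its mean is $\langle g,T_0\rangle$. Conditioning on the $S_i$ gives
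\begin{equation}\label{varA}
\Var\hat A(g)\le\frac{D\norm g^2}{nm}+\frac{\E\langle g,S_1\rangle^2}n.
\end{equation}
Since $\E\langle g,S_1\rangle^2\le D\norm{g}_{L^1}^2$, we have $\Var\hat A(g)\le C\sigma_j^2$ whenever $|g|\le\one_I/|I|$ for some $I\in\mathcal D_j$. In particular, $\hat A(\psi_I/|I|)$ is unbiased for $d_I$, with variance at most $C\sigma_j^2$.

Because $m\ge2$, a second unbiased estimator of $d_I$ is
$$\hat P_I=\frac1n\sum_i\frac{2}{m(m-1)|I|^2}\sum_{l\ne l'}(Y_{il'}-Y_{il})\,\one\{X_{il}\in I_0,\ X_{il'}\in I_1\}.$$
Let $x=m|I|/2$, and let $M_0,M_1$ count the atoms of $\mu_i$ in $I_0,I_1$. The $i$th summand lies between $0$ and $\{S_i(v)-S_i(u)\}M_0M_1/x^2$. The counts are independent of $S_i$, and the multinomial factorial moments give $\E(M_0M_1)^2\le x^2+2x^3+x^4$. Hence, by \eqref{moment},
\begin{equation}\label{varP}
\Var\hat P_I\le\frac{CJ_I^{1+\alpha}}{Nt_j^2},\qquad I\in\mathcal D_j.
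\end{equation}

Let $j_0$ be the least $j$ with $mh_j\le1$, so that $m\le2^{j_0}<2m$. Using the third group, estimate $\int T_0$ by $\hat A(1)$, and estimate $d_I$ by $\hat P_I$ at all levels $j<j_0$. This coarse part has risk at most $C/N+C\sum_jh_j/N\le C/N$. It remains to estimate
$$f=\sum_{j\ge j_0}\sum_{I\in\mathcal D_j}d_I\psi_I.$$

\medskip\noindent\emph{Step 2: locating the large increments.}
For $I\in\mathcal D_j$, let $I^-,I^+\in\mathcal D_j$ be its left and right neighbours, and put
$$B_I=\hat A(\one_{I^+}/|I|)-\hat A(\one_{I^-}/|I|).$$
The first term is replaced by $1$ if there is no right neighbour, and the second by $0$ if there is no left neighbour. With $b_I=\E B_I$, monotonicity, telescoping and \eqref{varA} give, respectively,
$$b_I\ge J_I,\qquad \sum_{I\in\mathcal D_j}b_I\le2,\qquad \Var B_I\le C\sigma_j^2.$$
Let $B_I^{(1)},B_I^{(2)}$ be the versions computed from the first two groups.

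Fix a trial exponent $\gamma\in[0,1]$, and for $j\ge j_0$ set
$$\lambda_j=\max\big(\sigma_j,\ t_j^{1/(1+\gamma)}\big).$$
Call $I\in\mathcal D_j$ \emph{flagged} if $\min(B^{(1)}_{I'},B^{(2)}_{I'})>\lambda_j$ for every dyadic $I'\supseteq I$ whose level lies between $j_0$ and $j$. We claim that
\begin{align}
\Prob(I\text{ is not flagged})&\le C\min(1,\lambda_j^2/J_I^2),\label{miss}\\
\E\,\#\{I\in\mathcal D_j:\ I\text{ is flagged}\}&\le C(\lambda_j^{-1}+mt_j).\label{count}
\end{align}
Both claims use the bound $\sigma_p^2=2^{p-j}\sigma_j^2\le2^{p-j}\lambda_j^2$ for $j_0\le p\le j$.

For \eqref{miss}, we may assume that $J_I\ge2\lambda_j$. Every $I'\supseteq I$ has $b_{I'}\ge J_I$, so a failed test requires a deviation of at least $J_I/2$ from the mean. Chebyshev's inequality and a sum over $p$ prove the claim.

For \eqref{count}, call $I'$ \emph{heavy} if $b_{I'}\ge\lambda_j/2$. Each level has at most $4/\lambda_j$ heavy intervals. To each non-heavy $I\in\mathcal D_j$, associate the largest non-heavy $I'\supseteq I$ of level $p\ge j_0$. Either $p=j_0$, which leaves fewer than $2m$ choices of $I'$, or the parent of $I'$ is heavy, which leaves at most $8/\lambda_j$ choices at level $p$. The two groups are independent, so Chebyshev's inequality gives
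$$\Prob\big\{\min(B_{I'}^{(1)},B_{I'}^{(2)})>\lambda_j\big\}\le C4^{p-j}.$$
As $I'$ contains $2^{j-p}$ intervals of level $j$, the left side of \eqref{count} is at most
$$\frac4{\lambda_j}+Cm2^{j_0-j}+\frac C{\lambda_j}\sum_{p\le j}2^{p-j}.$$
Since $2^{j_0-j}\le2t_j$, this proves \eqref{count}.

We also record that
\begin{equation}\label{sums}
\sum_{j\ge j_0}t_j\le2,\qquad
\sum_{j\ge j_0}\lambda_j^{-1}=\sum_{j\ge j_0}\min\big\{(Nt_j)^{1/2},\,t_j^{-1/(1+\gamma)}\big\}\le CN^{1/(3+\gamma)}.
\end{equation}
Indeed, the two expressions in the minimum agree at $t=N^{-(1+\gamma)/(3+\gamma)}$, where they equal $N^{1/(3+\gamma)}$. On either side of this point, the summands decrease by a factor of at least $\sqrt2$ per level.

\medskip\noindent\emph{Step 3: the risk for a given exponent.}
Using the third group, define for $I\in\mathcal D_j$ and $j\ge j_0$
$$\hat d_I=\begin{cases}\hat A(\psi_I/|I|),&I\text{ is flagged},\\ \hat P_I,&I\text{ is not flagged and }\lambda_j>\sigma_j,\\ 0,&I\text{ is not flagged and }\lambda_j=\sigma_j,\end{cases}$$
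and put $\hat f_\gamma=\sum\hat d_I\psi_I$. This sum is almost surely finite for every $\gamma$. Indeed, only finitely many levels have $\lambda_j>\sigma_j$, and the expected total number of flagged intervals is finite by \eqref{count} and \eqref{sums}.

Suppose that $\gamma\le\alpha$, and write $z=J_I/\lambda_j$. In the second case of the definition we have $t_j=\lambda_j^{1+\gamma}$, so \eqref{varP} bounds the mean squared error by $C\sigma_j^2z^{1+\gamma}$. In the third case the squared error is at most $J_I^2=\sigma_j^2z^2$. Both are at most $C\sigma_j^2(z+z^2)$. The flags are independent of the third group, and $(z+z^2)\min(1,z^{-2})\le2z$. Thus \eqref{miss} gives
$$\E(\hat d_I-d_I)^2\le C\sigma_j^2\big\{\Prob(I\text{ is flagged})+J_I/\lambda_j\big\}.$$
For $j\ge j_0$ we have $h_j\sigma_j^2=1/(Nm)$. Summing, and using \eqref{count} and \eqref{sums}, we obtain
\begin{equation}\label{fixedgamma}
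\E\norm{\hat f_\gamma-f}^2\le\frac C{Nm}\sum_{j\ge j_0}(\lambda_j^{-1}+mt_j)\le Cr_{N,m}(\gamma).
\end{equation}

\medskip\noindent\emph{Step 4: choosing the exponent.}
Let $M=\lceil\log N\rceil$. With $\hat A$ now computed from the fourth group, let $\hat\gamma$ minimise $\norm{\hat f_\gamma}^2-2\hat A(\hat f_\gamma)$ over $\gamma\in\{0,1/M,\dots,1\}$. Let $\gamma_*$ be the largest grid point not exceeding $\alpha$. Then $r_{N,m}(\gamma_*)\le Cr_{N,m}(\alpha)$.

Let $g$ be a combination of the $\psi_I$ of levels $j\ge j_0$. It integrates to zero on each interval of $\mathcal D_{j_0}$, so we may subtract from $S_1$ its averages on those intervals without changing $\langle g,S_1\rangle$. Since $S_1$ is monotone, this gives
$$\langle g,S_1\rangle^2\le\norm g^2h_{j_0}\{S_1(1)-S_1(0)\}^2.$$
By \eqref{varA}, $\Var\hat A(g)\le C\norm g^2/(Nm)$. Also $\E\hat A(g)=\langle g,f\rangle$.

Put $g_\gamma=\hat f_\gamma-\hat f_{\gamma_*}$ and $\Xi=\max_\gamma|\hat A(g_\gamma)-\langle g_\gamma,f\rangle|/\norm{g_\gamma}$, with $0/0=0$. Conditioning on the first three groups yields
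$$\E\Xi^2\le\frac{C(M+1)}{Nm}\le Cr_{N,m}(\alpha),$$
since $M+1\le CN^{1/4}$. Write $e=\norm{\hat f_{\hat\gamma}-f}$ and $e_*=\norm{\hat f_{\gamma_*}-f}$. The definition of $\hat\gamma$ gives $e^2-e_*^2\le2\Xi(e+e_*)$, and hence $e\le e_*+2\Xi$. By \eqref{fixedgamma}, $\E e^2\le Cr_{N,m}(\alpha)$.

Finally, add the coarse part from Step 1 to $\hat f_{\hat\gamma}$, and project the sum onto the closed convex subset $\mathcal T$ of $L^2$. The projection does not increase the error, and defines $\hat T_N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lsebound}]
Monotone couplings are optimal, so the criterion in \eqref{lse} equals $m^{-1}\sum_{i,l}\{T(X_{il})-Y_{il}\}^2$. After the reduction to uniform $Q$, we have $Y_{il}=X_{il}+L\zeta_i$. Put $h=(Nm)^{-1/3}\le1/4$ and $v=Nmh=h^{-2}$, and note that $mh\le1$. Fix $y\in[1/4,1/2]$ and $\theta\in(0,1)$, and define
$$\Sigma=\sum_{y<X_{il}\le y+h}(Y_{il}-y),\qquad \Delta=\sup_J\Big|\sum_{X_{il}\in J}L\zeta_i\Big|,$$
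where the supremum is over intervals $J\subseteq[y-\theta h,y+\theta h]$.

Suppose that
\begin{equation}\label{accurate}
\tilde T_N(y-\theta h)\le y<\tilde T_N(y+\theta h).
\end{equation}
The set $\Omega_y=\{x\le y+h:\tilde T_N(x)>y\}$ is then an interval whose left endpoint is within $\theta h$ of $y$. Lowering the fitted values at all atoms in $\Omega_y$ by the same small amount is a feasible perturbation. Optimality therefore gives $\sum_{X_{il}\in\Omega_y}\{Y_{il}-\tilde T_N(X_{il})\}\ge0$, and so
$$0\le\sum_{X_{il}\in\Omega_y}(Y_{il}-y)\le\Sigma+\Delta.$$
The last inequality holds because passing from $(y,y+h]$ to $\Omega_y$ either adds atoms with $X_{il}\le y$ or removes atoms with $X_{il}>y$.

The number $M$ of atoms in $(y,y+h]$ is binomial with mean $v\ge16$, so it lies in $[v/2,2v]$ with probability at least $3/4$. Given the atoms, $\Sigma$ is Gaussian with mean at most $Mh$ and variance at least $L^2M$. Since $vh=\sqrt v$, it follows that $\Prob(\Sigma<-\sqrt v)\ge p$ for some $p=p(L)>0$.

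To bound $\Delta$, condition on the $\zeta_i$ and centre the independent indicators $\one\{X_{il}\in J\}$. Symmetrisation and Doob's inequality bound the second moment of the supremum of the centred sum by
$$C\,\E\sum_{i,l}L^2\zeta_i^2\,\one\{|X_{il}-y|\le\theta h\}\le CL^2\theta v.$$
The centring term is at most $2\theta hmL|\sum_i\zeta_i|$, whose second moment is $4L^2\theta^2v\,mh\le4L^2\theta v$. Hence $\E\Delta^2\le CL^2\theta v$, and we can fix $\theta=\theta(L)$ so that $\Prob(\Delta>\sqrt v)\le p/2$.

Thus \eqref{accurate} fails with probability at least $p/2$. When it fails, the error of $\tilde T_N$ is at least $\theta h$ at one of the points $y\pm\theta h$. Integrating over $y\in[1/4,1/2]$ gives $\E\norm{\tilde T_N-T_0}^2\ge p\theta^2h^2/16$.
\end{proof}

\begin{remark}
The rate \eqref{rate} also occurs for absolutely continuous covariates, as assumed in \cite{GP1}, if they are concentrated enough. Take $Q$ uniform, and replace each $\delta_{X_{il}}$ by the uniform law on $[X_{il},X_{il}+\kappa]$ modulo $1$, where $0<\kappa\le1/(mN^2)$. The data determine $S_i$ almost everywhere on these arcs. Drawing one uniform point from each arc therefore reproduces the atomic model, and the upper bound carries over. For the lower bound, an observation is a function of its atomic counterpart unless one of its arcs contains a discontinuity of the staircase, viewed on the circle. This has probability at most $m\kappa K\le2/N$, so $H^2(P_\omega,P_{\omega'})\le C/N$ still holds.
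\end{remark}

\section{Appendix: Assouad's Method}

For probability laws with densities $p,p'$, let $H^2=\int(\sqrt p-\sqrt{p'})^2\le2$. When applied to random vectors, $H^2$ refers to their laws. We use two standard properties. Applying the same measurable map to both vectors does not increase $H^2$. If both laws are mixtures with the same mixing distribution, then $H^2$ is at most the average squared distance between corresponding components.

\begin{lemma}[Assouad]\label{assouad}
Let $T_\omega=T_*+\eta\sum_{k=1}^M\omega_k\one_{I_k}$ for $\omega\in\{0,1\}^M$, where the $I_k\subseteq[0,1]$ are disjoint intervals of length $h$. Suppose that $H^2(P_\omega,P_{\omega'})\le A/N\le1$ whenever $\omega,\omega'$ differ in one coordinate. Then every estimator based on $N$ independent draws from $P_\omega$ satisfies
$$\max_\omega\E_\omega\norm{\hat T-T_\omega}^2\ge c(A)\,Mh\eta^2,\qquad c(A)>0.$$
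\end{lemma}

\begin{proof}
Neighbouring product laws have $H^2\le2\{1-(1-A/(2N))^N\}\le\beta:=2(1-e^{-A})<2$. By \cite[Theorem 2.12]{Tsy}, every estimator of $\omega$ then has maximal expected Hamming error at least $\frac M2\{1-\sqrt{\beta(1-\beta/4)}\}$. If $T_{\hat\omega}$ is a member of the family closest to $\hat T$, then $\norm{\hat T-T_\omega}^2$ is at least $h\eta^2/4$ times the Hamming distance between $\hat\omega$ and $\omega$.
\end{proof}

\begin{lemma}\label{affine}
Let $d\in\{1,2\}$, and let $Z\in\mathbb R^d$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$. There is an absolute constant $C$ such that, for every $d\times d$ matrix $B$ and every $w\in\mathbb R^d$,
$$H^2(Z,\ Z+BZ+w)\le C(\norm B^2+|w|^2).$$
\end{lemma}

\begin{proof}
Since $H^2\le2$, we may assume that $\norm B+|w|\le1/2$. The square root $g$ of the density of $Z$ is bounded, Lipschitz on $\mathbb R^d$, and compactly supported. The square root of the other density is $|\det(\mathrm{Id}+B)|^{-1/2}g\{(\mathrm{Id}+B)^{-1}(z-w)\}$. Both functions vanish outside a fixed ball, and on that ball they differ by at most $C(\norm B+|w|)$.
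\end{proof}

\end{document}
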